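# How Many Distributions Can the Existence and Association Problems Support?

Claude

*Autonomous unpublished manuscript*

*Abstract*—A library of $M$ unknown distributions on a finite alphabet is represented by one training sequence of length $N$ each. The existence problem asks whether a testing sequence comes from the library or from a source at Chernoff information at least $\alpha$ from all of it. The association problem asks which member generated the sequence, given that this member is so separated from the others. For both problems we determine, up to a constant factor, the largest $M$ compatible with a worst-case error probability $\varepsilon$. For association it is $\Theta(e^{\alpha N})$. For existence it is $\Theta(e^{\alpha N}N^{-\ell})$ for all $\varepsilon<1/2$ outside an explicit sequence of jump points. Here $\ell$ is an integer that depends only on $\varepsilon$ and on the ratio of the training and testing lengths. Thus the limiting minimax error is a staircase, with the same steps on every alphabet. On large alphabets these limits can be reached only by pooling the training sequences of different distributions. A test that scores each distribution separately loses a factor $N^{\Omega(k)}$ in library size on $k$ symbols.

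## I. INTRODUCTION

We study the two testing problems of Liu, Liang and Cui [1] when the number of distributions is as large as the data permit. A library consists of $M$ unknown distributions, each observed through $N$ training samples, and a testing sequence of $n$ samples arrives. In the *existence problem* one decides whether its source is in the library, given that a source outside the library has Chernoff information at least $\alpha$ with every member. In the *association problem* one names the member that generated it.

For fixed $M$, error exponents of generalized likelihood (GL) tests are derived in [1], and the consistency of those tests for growing $M$ is left for future work. We ask a different question, which concerns all tests: as the library grows, which of the two problems fails first, and how does it fail? The question matters when the two problems are successive stages of one system, such as a monitor that first screens a trace against its stored profiles and then classifies it. The weaker stage limits the number of profiles.

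One might expect the $M$-ary decision to be the weaker stage. At small error probabilities it is the binary one, and it fails in discrete steps.

### A. Contributions

Let $\beta=\lim N/n\in(0,\infty)$. We show that the largest library sizes at error probability $\varepsilon$ satisfy

$$\log M_{\rm ex}(\varepsilon)=\alpha N-\ell(\varepsilon,\beta)\log N+O(1),\qquad \log M_{\rm as}(\varepsilon)=\alpha N+O(1).$$

The function $\ell(\cdot,\beta)$ is an integer-valued step function given by a one-dimensional Poisson formula, and the first expansion holds for $\varepsilon<1/2$ away from its jumps. Neither expansion has a $\sqrt N$ term, and the alphabet enters only through the $O(1)$ terms.

Our test lets the other $M-1$ training sequences decide which discrepancies between the testing sequence and the $i$th training sequence can be forgiven. We prove that some such pooling is necessary on large alphabets, although no relation among the distributions is assumed.

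### B. Related Work

Classification from training sequences goes back to Ziv [2] and Gutman [3]. Zhou, Tan and Motani [4] obtained second-order expansions with a Gaussian term, for a fixed number of fixed distributions. For two-sample testing, which is the case $M=1$, see Harsha, Ravi and Koch [5] for second-order asymptotics and Ramdas [6] for the symmetric error exponent at a fixed alternative.

The closest work with growing $M$ is that of Li et al. [7]. They introduced the discrimination capacity of nonparametric classification, bounded it below using kernel and Kolmogorov–Smirnov tests, and bounded it above using Fano's inequality. Their bounds concern the exponential growth rate of $M$ for general distributions. In the finite-alphabet model of [1], we obtain the exact rate and the exact polynomial factor. Shahi, Tuninetti and Devroye [8] match a growing number of sequences to known distributions. Wang [9] finds an error exponent for testing the law of one outlier among exponentially many sequences, again with known distributions.

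Several of our tools are classical. The second-moment bound for a planted sequence is standard in minimax testing [10]. The geometric mean of two distributions is the usual route to Bhattacharyya exponents, as in [8]. Inferring the frequency of a rare outcome from the counts of neighboring outcomes is an idea of Good [11] and Robbins [12].

### C. Organization

Section II sets up the two problems. Section III contains the test, the theorems and their proofs. Section IV evaluates the staircase, and Section V concludes. Three lemmas are proved in the appendices.

## II. PROBLEM FORMULATION

Fix an alphabet $\mathcal Y$ of size $k\ge2$ and a number $\alpha>0$. For $1\le i\le M$, the training sequence $\boldsymbol t_i$ consists of $N$ i.i.d. samples from an unknown distribution $p_i$. The testing sequence $\boldsymbol y$ consists of $n$ i.i.d. samples from an unknown distribution $d$. All sequences are independent. This is the fully nonparametric case of [1]. Limits are taken along arbitrary sequences of triples $(n,N,M)$ with $N\to\infty$. Except in Corollary 2, we assume $N/n\to\beta\in(0,\infty)$.

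Logarithms are natural. The Chernoff information is

$$C(p,q)=\sup_{0<\lambda<1}\;-\log\sum_x p(x)^\lambda q(x)^{1-\lambda}.$$

We call $r$ *separated* from $d$ if $C(d,r)\ge\alpha$. The function of $\lambda$ above is concave and nonnegative, so separation implies

$$\sum_x\sqrt{d(x)r(x)}\le e^{-\alpha/2}. \tag{1}$$

The *existence problem* is to decide between

$$H_0:\ \text{every } p_i \text{ is separated from } d,\qquad H_1:\ d\in\{p_1,\dots,p_M\}.$$

In the *association problem*, $d=p_j$ for some $j$, every other $p_i$ is separated from $d$, and the task is to output $j$. We require separation only from the true source, because a fixed alphabet carries only boundedly many pairwise separated distributions.

Tests may be randomized and may depend on $n,N,M,k,\alpha$ and $\beta$. The *worst-case error* of a test is the supremum of its error probability over all $(d,p_1,\dots,p_M)$ allowed in the problem. Let $P_{\rm ex}$ and $P_{\rm as}$ be the infima of the worst-case error over tests. Let $M_{\rm ex}(\varepsilon)$ and $M_{\rm as}(\varepsilon)$ be the largest $M$ for which these are at most $\varepsilon$. We measure the library size by

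$$\Lambda_s=Me^{-\alpha N}N^s .$$

**Remark 1.** Our upper bounds on the error use separation only through (1). All results therefore also hold if separation is defined by the Hellinger-type condition (1). They also hold if the distributions must be distinct and of full support. To see this, increase $\alpha$ slightly in the constructions for the lower bounds, and then perturb the distributions. Separation persists because $C$ is lower semicontinuous, and the error probability of a fixed test is continuous in the distributions.

We write $\gamma(\cdot)$ for the type (empirical distribution) of a sequence, $D$ for the KL divergence, $\chi^2(p\|q)=\sum_x(p(x)-q(x))^2/q(x)$, and $h(p,q)=\|\sqrt p-\sqrt q\|_2$. We use the standard inequalities

$$h^2(p,q)\le-2\log\sum_x\sqrt{p(x)q(x)}\le D(p\|q)\le\chi^2(p\|q). \tag{2}$$

We also use the *type bound* [13, Ch. 11]: the type of $N$ i.i.d. samples from $q$ lies in a set $E$ with probability at most $(N+1)^k\exp\{-N\inf_{u\in E}D(u\|q)\}$.

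## III. MAIN RESULTS

We first construct one procedure that serves both problems. We then state its guarantees with matching lower bounds, and compare it with tests of the GL kind.

### A. Existence Problem: A Staircase of Error Probabilities

The difficulty comes from symbols whose probability under $d$ is of order $1/N$. Such a symbol may be absent from $\boldsymbol y$ and yet occur in the correct training sequence, so a test must tolerate a few entries that it has not seen in $\boldsymbol y$. But each tolerated entry can multiply the probability of a false match by a factor of order $N$. Our test learns from the library which unseen symbols have this effect, and rations only those.

Fix integers $\ell\ge0$ and $L>\max\{k,4,\beta\}$, and put

$$m=\lceil N/L\rceil,\qquad K=L^3+\ell+1,\qquad \eta=\max\{\Lambda_\ell^{1/2},N^{-1/2}\}.$$

1. Split $\boldsymbol y$ into the *pilot* $\boldsymbol y'$, consisting of its first $m$ entries, and the remainder $\boldsymbol y''$. Let $v=\gamma(\boldsymbol y')$, and let $F$ be the support of $v$.
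2. If a training sequence has at most $K$ entries outside $F$, its *core* consists of its first $N-K$ entries that lie in $F$. Such a sequence is a *candidate* if the type $u$ of its core satisfies $\chi^2(u\|v)\le L^4/N$.
3. For $x\notin F$, let $Z_i(x)$ be the number of indices $i'\ne i$ for which $\boldsymbol t_{i'}$ is a candidate with at most $\ell+1$ entries outside $F\cup\{x\}$. Put
$$B_i=\{x\notin F:\ Z_i(x)>\eta N\}.$$
4. Index $i$ *passes* if $\boldsymbol t_i$ is a candidate with at most $L^3$ entries outside $F$ and at most $\ell$ entries in $B_i$.

Let $X_\nu$ be a Poisson variable with mean $\nu$. For integers $\ell\ge-1$, define

$$\pi_\ell(\beta)=\max_{\nu\ge0}\ e^{-\nu/\beta}P(X_\nu>\ell),\qquad \varepsilon_\ell=\frac{\pi_\ell(\beta)}{1+\pi_\ell(\beta)}. \tag{3}$$

For $\ell\ge0$ the maximum is attained at a positive $\nu$, so $\frac12=\varepsilon_{-1}>\varepsilon_0>\varepsilon_1>\cdots$. Markov's inequality applied to $(1+1/\beta)^{X_\nu}$ gives

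$$\pi_\ell(\beta)\le\Big(\frac{\beta}{1+\beta}\Big)^{\ell+1}, \tag{4}$$

and hence $\varepsilon_\ell\to0$.

Our existence test declares $H_1$ if some index passes, or if $\boldsymbol y''$ contains a symbol of some $B_i$. Otherwise it declares $H_1$ with probability $\varepsilon_\ell$.

**Theorem 1.** *Let $\ell\ge0$ be an integer.*

*(a) If $\Lambda_\ell\to0$, then $\limsup P_{\rm ex}\le\varepsilon_\ell$.*

*(b) If $\Lambda_\ell\to\infty$, then $\liminf P_{\rm ex}\ge\varepsilon_{\ell-1}$.*

*In particular, if $M=\lfloor e^{\alpha N}N^{-s}\rfloor$ and $s>0$ is not an integer, then $P_{\rm ex}\to\varepsilon_{\lfloor s\rfloor}$.*

*Proof.* See Section III-D. □

Thus the library can grow by a factor of almost $N$ with no change in the limiting error, after which the error jumps to the next step. The heights of the steps depend on neither $\alpha$ nor $k$.

**Corollary 1.** *If $\varepsilon_\ell<\varepsilon<\varepsilon_{\ell-1}$ with $\ell\ge0$, then $M_{\rm ex}(\varepsilon)=\Theta(e^{\alpha N}N^{-\ell})$.*

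*Proof.* By part (b), there is no subsequence along which $P_{\rm ex}\le\varepsilon$ and $\Lambda_\ell\to\infty$. If $M_{\rm ex}(\varepsilon)e^{-\alpha N}N^\ell\to0$ along a subsequence, then part (a) applies to $M=M_{\rm ex}(\varepsilon)+1$ and contradicts maximality. □

At the extreme values of $\beta$ the staircase degenerates.

**Corollary 2.** *If $N/n\to0$, then $P_{\rm ex}\to0$ when $\Lambda_0\to0$, and $P_{\rm ex}\to\frac12$ when $\Lambda_0\to\infty$. If $N/n\to\infty$, then $P_{\rm ex}\to\frac12$ whenever $\Lambda_\ell\to\infty$ for some fixed $\ell$.*

*Proof.* The quantity $P_{\rm ex}$ is nonincreasing in $n$ and at most $\frac12$. By (4), $\pi_0(\beta)\to0$ as $\beta\to0$. Taking $\nu=\sqrt\beta$ in (3) shows that $\pi_{\ell-1}(\beta)\to1$ as $\beta\to\infty$. The first and third claims now follow from Theorem 1. The second follows because the proof of part (b) for $\ell=0$ does not involve $n$. □

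### B. Association Problem: A Single Threshold

For association, we run the procedure with $\ell=0$ and output the smallest index that passes, or $1$ if there is none.

**Theorem 2.** *If $\Lambda_0\to0$, then $P_{\rm as}\to0$. For all $n,N,M$ we have $P_{\rm as}\ge1-1/\Lambda_0$. Consequently, $M_{\rm as}(\varepsilon)=\Theta(e^{\alpha N})$ for every $\varepsilon\in(0,1)$.*

*Proof.* See Section III-D. □

For $\varepsilon_\ell<\varepsilon<\varepsilon_{\ell-1}$, association therefore supports $\Theta(N^\ell)$ times as many distributions as existence. The gap arises because, as in [1], hypothesis $H_1$ places no condition on the other members of the library. If they were promised to be separated from $d$ under $H_1$ as well, the proof of Theorem 2 would give vanishing error for existence whenever $\Lambda_0\to0$: one declares $H_1$ exactly when some index passes.

### C. Separable Tests

Call a test *separable* if it is based on scores $\psi(\gamma(\boldsymbol y),\gamma(\boldsymbol t_i))$ in the following way. For existence, it declares $H_1$ exactly when some score is at most $0$. For association, it outputs the smallest index with minimum score. The function $\psi$ may depend on $n,N,M$, and may be drawn at random independently of the data. The GL tests of [1] are separable, and so are minimum-score tests built on Gutman's statistic or on any distance between types.

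On the exponential scale, separable tests suffice and the two problems look alike.

**Proposition 1.** *In either problem, the minimax error decays exponentially in $N$ if and only if $\limsup\frac1N\log M<\alpha$. In that case a separable test achieves exponential decay.*

On the scale of Theorems 1 and 2, no choice of score suffices when $k$ is large.

**Theorem 3.** *Let $k\ge3$, and put*

$$\rho=\frac{1-e^{-1}}{2(1+e^{1/\beta})},\qquad s=\frac{\rho(k-2)}2,\qquad \zeta=e^{-\rho(k-2)/8}.$$

*If $\Lambda_s\to\infty$, then the worst-case error of any sequence of separable tests has limit inferior at least $(1-\zeta)/2$ for existence, and at least $1-2\sqrt\zeta$ for association.*

*Proof.* Both statements are proved in Section III-D. □

For example, take $k$ large and $M=\lfloor e^{\alpha N}N^{-s/2}\rfloor$. Every separable association test then errs with probability close to one in the worst case, while $P_{\rm as}\to0$.

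### D. Technical Proofs

Throughout, $L$ and $\ell$ are fixed and $N$ is sufficiently large. The letter $c$ denotes constants that depend only on $k,L,\ell,\alpha$ and may change from line to line. Call the pilot *good* if $\chi^2(v\|d)\le L/m$. Put

$$A=\{x:\ d(x)\ge1/(LN)\},\qquad\text{so that}\qquad d(A^c)\le k/(LN). \tag{5}$$

The following lemmas hold uniformly over the distributions and over good pilots.

**Lemma 1.** *The pilot is good with probability at least $1-k/L$. For a good pilot, every $x\in F$ satisfies*

$$\frac1{2L}\le\frac{v(x)}{d(x)}\le2L,\qquad d(x)\ge\frac1{4N}, \tag{6}$$

*and so $F\subseteq A$. Given a good pilot, a training sequence drawn from $d$ is a candidate with at most $L^3$ entries outside $F$ with probability at least $1-4/L$.*

**Lemma 2.** *Fix a good pilot, and draw a training sequence $\boldsymbol t$ from a distribution $r$ satisfying (1).*

*(a) For $0\le j\le K$, the probability that $\boldsymbol t$ is a candidate with exactly $j$ entries outside $A$ is at most $ce^{-\alpha N}N^j$.*

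*(b) If $r(F)>e^{-\alpha/2}$, the probability that $\boldsymbol t$ is a candidate is at most $e^{-\alpha N}/N$.*

**Lemma 3.** *Suppose that $\Lambda_\ell\to0$ and that all but at most one of the $p_i$ are separated from $d$. Given a good pilot, the following hold with probability $1-o(1)$.*

*(a) $B_i\subseteq A^c$ for every $i$.*

*(b) No index $i$ with $p_i$ separated from $d$ passes.*

*Proof.* See Appendices A, B and C, respectively. □

*Proof of Theorem 1(a).* Suppose $H_0$ holds. If the pilot is good, the conclusions of Lemma 3 hold, and $\boldsymbol y''$ avoids $A^c$, then the test can declare $H_1$ only through its final randomization. By Lemma 1 and (5), its error probability is at most

$$\varepsilon_\ell+\frac kL+\frac{nk}{LN}+o(1). \tag{7}$$

Now suppose $d=p_j$, with the other distributions arbitrary. By Lemma 1, outside an event of probability $(k+4)/L$, the sequence $\boldsymbol t_j$ is a candidate with at most $L^3$ entries outside $F$. An error then requires three things: $\boldsymbol t_j$ has more than $\ell$ entries in $B_j$, the sequence $\boldsymbol y''$ has none, and the randomization selects $H_0$.

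The set $B_j$ is a function of $\boldsymbol y'$ and $(\boldsymbol t_i)_{i\ne j}$, so it is independent of $(\boldsymbol y'',\boldsymbol t_j)$. Conditioning on $B_j$ and writing $\theta=d(B_j)$, we bound the error probability by

$$\frac{k+4}L+(1-\varepsilon_\ell)\sup_{0\le\theta\le1}(1-\theta)^{n-m}\,P\big({\rm Bin}(N,\theta)>\ell\big). \tag{8}$$

We have $(n-m)/N\to\tau:=1/\beta-1/L>0$. Put $\theta=\nu/N$ and fix $R$. Uniformly over $\nu\le R$, the expression under the supremum converges to $e^{-\tau\nu}P(X_\nu>\ell)$. For $\nu>R$ it is at most $e^{-\tau R/2}$. Letting $R\to\infty$ shows that the supremum has limit superior at most $\pi_\ell(1/\tau)$.

As $L\to\infty$, we have $e^{-\tau\nu}\to e^{-\nu/\beta}$ uniformly in $\nu\ge0$, so $\pi_\ell(1/\tau)\to\pi_\ell(\beta)$. Also $(1-\varepsilon_\ell)\pi_\ell(\beta)=\varepsilon_\ell$. Letting first $N\to\infty$ and then $L\to\infty$ in (7) and (8) proves the claim. □

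*Proof of Theorem 1(b).* We use two symbols, $0$ and $1$. Let $\delta_0$ be the point mass at $0$, and let $r(0)=e^{-\alpha}$ and $r(1)=1-e^{-\alpha}$. Then $C(\delta_0,r)=\alpha$.

Consider a test with worst-case error $P_e$. Let $\phi(\boldsymbol t_1,\dots,\boldsymbol t_M)$ be the probability that it declares $H_0$ when $\boldsymbol y$ is all zeros. Let $Q$ be the law of the training data when every $p_i$ equals $r$. The choice $d=\delta_0$ satisfies $H_0$, so

$$E_Q\phi\ge1-P_e. \tag{9}$$

Let $W_j$ be the number of training sequences with exactly $j$ ones. Under $Q$, it is ${\rm Bin}(M,b_j)$ with

$$b_j=\binom Nje^{-\alpha(N-j)}(1-e^{-\alpha})^j .$$

Obtain $Q_j$ from $Q$ by replacing the sequence at a uniformly random index with a uniformly random binary sequence having $j$ ones. Then $dQ_j/dQ=W_j/(Mb_j)$, and the Cauchy–Schwarz inequality gives

$$|E_{Q_j}\phi-E_Q\phi|\le(Mb_j)^{-1/2}. \tag{10}$$

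Since $\Lambda_\ell\to\infty$, the right side tends to zero for each fixed $j\ge\ell$.

Let $\nu$ attain $\pi_{\ell-1}(\beta)$; for $\ell=0$ this means $\nu=0$. Let $d(1)=\nu/N$ and $d(0)=1-\nu/N$. Choose an index $J$ uniformly, and put $p_J=d$ and $p_i=r$ for $i\neq J$. For every value of $J$, hypothesis $H_1$ holds. Averaging over $J$ and using (9) and (10), we get for each fixed $R$

$$\begin{aligned}P_e&\ge\Big(1-\frac\nu N\Big)^n\sum_{j=\ell}^RP\big({\rm Bin}(N,\nu/N)=j\big)\,E_{Q_j}\phi\\&\ge e^{-\nu/\beta}P(\ell\le X_\nu\le R)\,(1-P_e)-o(1).\end{aligned}$$

The $o(1)$ term does not depend on the test. Solving for $P_e$, and letting $N\to\infty$ and then $R\to\infty$, gives $\liminf P_{\rm ex}\ge\varepsilon_{\ell-1}$. □

*Proof of Theorem 2.* Let $d=p_j$ and $\ell=0$. Suppose that:

- the pilot is good;
- $\boldsymbol t_j$ is a candidate with at most $L^3$ entries outside $F$;
- $\boldsymbol t_j$ avoids $A^c$;
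- the conclusions of Lemma 3 hold.

Then $j$ passes and no other index does. By Lemmas 1 and 3 and (5), the error probability is at most $(2k+4)/L+o(1)$. Since $L$ is arbitrary, $P_{\rm as}\to0$.

For the lower bound, choose $J$ uniformly and put $d=p_J=\delta_0$ and $p_i=r$ for $i\ne J$, with $r$ as above. Given the data, $J$ is uniform over the indices of the all-zero training sequences. Their number is $1+W$, where $W\sim{\rm Bin}(M-1,e^{-\alpha N})$. Hence

$$1-P_{\rm as}\le E\frac1{1+W}=\frac{1-(1-e^{-\alpha N})^M}{\Lambda_0}\le\frac1{\Lambda_0}. \tag{11}$$

The order of $M_{\rm as}(\varepsilon)$ follows as in Corollary 1. □

*Proof of Proposition 1.* Suppose $\limsup\frac1N\log M<\alpha$, and use the score $h(\gamma(\boldsymbol y),\gamma(\boldsymbol t_i))-2\kappa$ with a small constant $\kappa>0$. By (2) and the type bound, a sequence drawn from $d$ has type within $h$-distance $\kappa$ of $d$, except with exponentially small probability. When this holds for $\boldsymbol y$ and for the correct training sequence, if there is one, the correct score is at most $0$. Moreover, any training type $u$ with score at most $0$ then has $h(u,d)\le3\kappa$. For such $u$ and separated $p_i$, (1), (2) and the Cauchy–Schwarz inequality give

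$$D(u\|p_i)\ge-2\log(e^{-\alpha/2}+3\kappa).$$

The right side tends to $\alpha$ as $\kappa\to0$. The type bound and a union bound over $i$ give exponential decay in both problems.

Conversely, suppose $\Lambda_0\ge e^{-o(N)}$ along a subsequence. Along it, (11) gives $P_{\rm as}\ge\frac12P(W\ge1)\ge e^{-o(N)}$. For existence, take $\nu=0$ in the proof of Theorem 1(b). Then $U=dQ_0/dQ$ satisfies $E_{Q_0}U=E_QU^2\le1+1/\Lambda_0$. By Jensen's inequality,

$$2P_{\rm ex}\ge E_Q\min\{1,U\}\ge E_Q\frac U{1+U}=E_{Q_0}\frac1{1+U}\ge\frac1{2+1/\Lambda_0}\ge e^{-o(N)}.\qquad\square$$

*Proof of Theorem 3.* Label the symbols $0,*,1,\dots,k-2$. Let $\xi_1,\dots,\xi_{k-2}$ be independent fair bits. Define $d_\xi(x)=\xi_x/N$ for $1\le x\le k-2$ and $d_\xi(*)=0$, and put the remaining mass on $0$. Let $S_\xi$ be the set on which $d_\xi$ vanishes, and put

$$r_\xi=e^{-\alpha}d_\xi+(1-e^{-\alpha})\,{\rm Unif}(S_\xi).$$

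Then $C(d_\xi,r_\xi)=\alpha$. Given $\xi$, independently draw $\boldsymbol y$ and a training sequence $\boldsymbol t$ from $d_\xi$, and draw $M-1$ further training sequences, the *decoys*, from $r_\xi$. Given $\boldsymbol y$, let $(\xi',\boldsymbol t')$ have the conditional law of $(\xi,\boldsymbol t)$ and be conditionally independent of everything else. We claim that

$$P\big(\text{some decoy has type }\gamma(\boldsymbol t')\big)\ge1-\zeta-o(1). \tag{12}$$

Let $Y_x$ and $T'_x$ count the symbol $x$ in $\boldsymbol y$ and $\boldsymbol t'$. The joint probability mass function of $(\xi_x,Y_x,\xi'_x,T'_x)_{1\le x\le k-2}$ converges pointwise, and hence in total variation, to a product over $x$. In each factor, $Y_x$ is Poisson with mean $\xi_x/\beta$, the bit $\xi'_x$ is drawn from the posterior given $Y_x$, and $T'_x$ is Poisson with mean $\xi'_x$. In this limit,

$$P(\xi_x=0,\ T'_x\ge1)=\frac12\cdot\frac1{1+e^{1/\beta}}\cdot(1-e^{-1})=\rho .$$

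The Chernoff bound gives $P({\rm Bin}(k-2,\rho)<s)\le\zeta$. So $\boldsymbol t'$ has at least $s$ entries in $S_\xi$ with probability at least $1-\zeta-o(1)$.

Next fix $\xi$, and fix the counts of all symbols other than $0$, with a total of $j\ge s$ in $S_\xi$. By the multinomial formula, a decoy has these counts with probability $\Theta(e^{-\alpha N}N^j)$. Since $\Lambda_s\to\infty$, some decoy has them with probability $1-o(1)$. The number of nonzero entries of $\boldsymbol t'$ has mean at most $k$, so a fixed finite set of count vectors carries all but an arbitrarily small part of its law. This proves (12).

For existence, compare two data sets that share $\boldsymbol y$. In the first, the training sequences are $\boldsymbol t'$ and $M-1$ all-$*$ sequences. Its law is a mixture of instances of $H_1$. In the second, they are the decoys and one all-$*$ sequence. Its law is a mixture of instances of $H_0$. Use the same $\psi$ on both. On the event in (12), every training type of the first set occurs in the second, so declaring $H_1$ on the first forces declaring $H_1$ on the second. The worst-case error $P_e$ therefore satisfies $1-P_e\le P_e+\zeta+o(1)$.

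For association, let $\boldsymbol t_M=\boldsymbol t$ and let the other training sequences be the decoys. Take $J=\lfloor\zeta^{-1/2}\rfloor$ copies of $\boldsymbol t'$, conditionally independent given $\boldsymbol y$. By (12), all their types occur among the decoys, except with probability $J\zeta+o(1)$. In that case the test is correct only if $\boldsymbol t$ has a strictly smaller score than all $J$ copies. These $J+1$ sequences are i.i.d. given $\boldsymbol y$, so that event has probability at most $1/(J+1)$. The probability of a correct answer is thus at most $J\zeta+1/(J+1)+o(1)\le2\sqrt\zeta+o(1)$. □

## IV. NUMERICAL RESULTS

We evaluate (3) for training and testing sequences of equal length. For $\ell\ge0$, the maximizer solves $P(X_\nu>\ell)=\beta P(X_\nu=\ell)$. This equation has one positive root, because $P(X_\nu>\ell)/P(X_\nu=\ell)$ increases from $0$ to $\infty$. The rounded values for $\beta=1$ are as follows.

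| $\ell$ | maximizing $\nu$ | $\pi_\ell(1)$ | $\varepsilon_\ell$ |
|---|---|---|---|
| 0 | $\log 2$ | 1/4 | 1/5 |
| 1 | 1.26 | 0.102 | 0.0924 |
| 2 | 1.79 | 0.0445 | 0.0426 |
| 3 | 2.32 | 0.0201 | 0.0197 |
| 4 | 2.84 | 0.0093 | 0.0092 |

At target errors of 10%, 5% and 1%, the existence problem supports libraries of order $e^{\alpha N}/N$, $e^{\alpha N}/N^2$ and $e^{\alpha N}/N^4$, respectively. The association problem supports order $e^{\alpha N}$ at all three targets.

## V. CONCLUSION

We have found the largest library size, up to a constant factor, for the existence and association problems on a fixed alphabet. Association has one threshold, at $e^{\alpha N}$. Existence has a sequence of thresholds at $e^{\alpha N}N^{-\ell}$, with an explicit limiting error between consecutive ones. We have not determined the limiting error when $\Lambda_\ell$ tends to a positive constant, nor the order of $M_{\rm ex}(\varepsilon)$ at the jump points $\varepsilon=\varepsilon_\ell$. It would also be useful to know how fast the alphabet can grow before the staircase disappears.

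## APPENDIX A
## PROOF OF LEMMA 1

Since $E\chi^2(v\|d)\le k/m$, the first claim follows from Markov's inequality.

Fix a good pilot. For $x\in F$ we have $v(x)\ge1/m$, so

$$(v(x)-d(x))^2\le\frac Lm\,d(x)\le Lv(x)d(x).$$

Thus $v(x)/d(x)+d(x)/v(x)\le L+2\le2L$. Since $m\le2N/L$, it follows that $d(x)\ge1/(2Lm)\ge1/(4N)$. This proves (6).

The symbols outside $F$ contribute $d(F^c)$ to $\chi^2(v\|d)$, so $d(F^c)\le L^2/N$. A training sequence from $d$ therefore has more than $L^3$ entries outside $F$ with probability at most $1/L$. Given that it has at most $L^3$, its core is i.i.d. from $d_F=d(\cdot\mid F)$. By (6), the type $u$ of the core satisfies

$$E\chi^2(u\|v)\le\frac1{N-K}\sum_{x\in F}\frac{d_F(x)}{v(x)}+\chi^2(d_F\|v)\le\frac{2kL}{(N-K)d(F)}+\chi^2(d_F\|v).$$

Moreover,

$$d(F)^2\chi^2(d_F\|v)={\rm Var}_v\Big(\frac dv\Big)\le\sum_{x\in F}\frac{(d(x)-v(x))^2}{v(x)}\le2L\chi^2(v\|d)\le\frac{2L^3}N .$$

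Hence $E\chi^2(u\|v)\le3L^3/N$ for large $N$. By Markov's inequality, the core violates the condition in step 2 with probability at most $3/L$. □

## APPENDIX B
## PROOF OF LEMMA 2

If $\boldsymbol t$ is a candidate with core type $u$, then by (6),

$$\chi^2(u\|d)\le4L\chi^2(u\|v)+2\chi^2(v\|d)\le c/N.$$

Suppose $\boldsymbol t$ has $j$ entries outside $A$, and delete them. The remaining $N'=N-j$ entries consist of the core and $K-j$ further entries in $A$. Their type $\tilde u$ is supported on $A$ and differs from $u$ by at most $K/N$ in each coordinate. Since $d\ge1/(LN)$ on $A$,

$$\chi^2(\tilde u\|d)\le2\chi^2(u\|d)+2kLK^2/N\le c_0/N$$

for a constant $c_0$. Let $E$ be the set of sequences $\boldsymbol w$ of length $N'$ with $\chi^2(\gamma(\boldsymbol w)\|d)\le c_0/N$. By a union bound over the deleted positions, the probability in part (a) is at most $N^jr^{N'}(E)$.

Let $b=\sum_x\sqrt{d(x)r(x)}\le e^{-\alpha/2}$. Sequences in $E$ use only symbols in the support of $d$, so $r^{N'}(E)=0$ if $b=0$, and both parts are then immediate. Otherwise define the distribution $q=\sqrt{dr}/b$. For $\boldsymbol w\in E$,

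$$r^{N'}(\boldsymbol w)=b^{2N'}\,\frac{q^{N'}(\boldsymbol w)}{d^{N'}(\boldsymbol w)}\,q^{N'}(\boldsymbol w),\qquad \frac{q^{N'}(\boldsymbol w)}{d^{N'}(\boldsymbol w)}\le e^{N'D(\gamma(\boldsymbol w)\|d)}\le e^{c_0}.$$

Therefore

$$r^{N'}(E)\le ce^{-\alpha N}q^{N'}(E), \tag{13}$$

which proves (a).

For (b), suppose first that $h(q,d)\le N^{-1/3}$. For $x\in F$, (6) gives

$$\sqrt{r(x)}=\frac{b\,q(x)}{\sqrt{d(x)}}\le e^{-\alpha/2}\Big(\sqrt{d(x)}+2N^{-1/3}+2N^{-1/6}\Big).$$

Then $r(F)\le e^{-\alpha}(1+o(1))$, contrary to the hypothesis of (b).

Hence $h(q,d)>N^{-1/3}$. By (2), each $\boldsymbol w\in E$ has $h(\gamma(\boldsymbol w),d)\le(c_0/N)^{1/2}$, and so $D(\gamma(\boldsymbol w)\|q)\ge N^{-2/3}/4$. The type bound yields $q^{N'}(E)\le(N+1)^ke^{-N^{1/3}/8}$. Inserting this in (13), multiplying by $N^j$ and summing over $j\le K$ proves (b). □

## APPENDIX C
## PROOF OF LEMMA 3

Let $I$ be the set of indices $i$ such that $p_i$ is separated from $d$ and $0<p_i(F)\le e^{-\alpha/2}$. An index with $p_i(F)=0$ never yields a candidate. By Lemma 2(b), the probability that some separated index outside $I$ yields a candidate is at most $\Lambda_0/N\to0$.

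For $x\notin F$, let $Z(x)$ count the indices $i\in I$ for which $\boldsymbol t_i$ is a candidate with at most $\ell+1$ entries outside $F\cup\{x\}$. Put $\mu(x)=EZ(x)$. At most one index is not separated, so with probability $1-o(1)$,

$$|Z_i(x)-Z(x)|\le1\quad\text{for all $i$ and all $x\notin F$}. \tag{14}$$

*Step 1: symbols of $A$ are not selected.* If $x\in A\setminus F$, then $F\cup\{x\}\subseteq A$, and Lemma 2(a) gives $\mu(x)\le c\Lambda_\ell N$. By Markov's inequality,

$$P\big(Z(x)>\eta N-1\big)\le c\Lambda_\ell/\eta\le c\Lambda_\ell^{1/2}\to0 .$$

Together with (14), this proves (a).

*Step 2: symbols with large mean count are selected.* Define

$$B=\{x\notin F:\ \mu(x)\ge3\eta N\},\qquad G=F^c\setminus B .$$

Given the pilot, these sets are deterministic. Each $Z(x)$ is a sum of independent indicators, and $\eta N\ge\sqrt N$. For $x\in B$, Chebyshev's inequality therefore gives $P(Z(x)\le\eta N+1)\le4/\mu(x)\to0$. By (14), with probability $1-o(1)$ we have $B\subseteq B_i$ for all $i$.

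*Step 3: the remaining symbols cause few false matches.* The *pattern* of a sequence is the vector $a=(a_x)_{x\notin F}$ of its counts of symbols outside $F$. Write $a(S)=\sum_{x\in S}a_x$ and $|a|=a(F^c)$. Let $V(a)$ be the expected number of indices in $I$ that yield a candidate with pattern $a$.

When $B\subseteq B_i$, index $i$ can pass only with a pattern satisfying $|a|\le L^3$ and $a(B)\le\ell$. There are boundedly many such patterns, so it suffices to show that $V(a)\to0$ for each of them.

If $a(G)=0$, the sequence has at most $\ell$ entries outside $F$, and hence at most $\ell$ outside $A$. Lemma 2(a) then gives $V(a)\le c\Lambda_\ell\to0$.

For the other patterns, we write $V$ as a moment. For $i\in I$, let $f_i$ be the probability that the type $u$ of $N-K$ i.i.d. samples from $p_i(\cdot\mid F)$ satisfies $\chi^2(u\|v)\le L^4/N$. Put

$$w_i=f_i\,p_i(F)^N,\qquad z_{i,x}=\frac{Np_i(x)}{p_i(F)},\qquad z_i^a=\prod_{x\notin F}z_{i,x}^{a_x}.$$

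Given any pattern with $|a|\le K$, the core is i.i.d. from $p_i(\cdot\mid F)$. The multinomial formula gives

$$V(a)=\frac{N(N-1)\cdots(N-|a|+1)}{N^{|a|}\prod_xa_x!}\ \sum_{i\in I}w_iz_i^a\qquad(|a|\le K). \tag{15}$$

The prefactor lies between $1/(2\cdot K!)$ and $1$. By the definition of $I$,

$$\sigma_i:=\sum_{x\notin F}z_{i,x}=N\,\frac{1-p_i(F)}{p_i(F)}\ge(e^{\alpha/2}-1)N\ge1 .$$

Now let $|a|\le L^3$, $a(B)\le\ell$ and $g:=a(G)\ge1$. Then

$$z_i^a\le\sigma_i^\ell\max_{x\in G}z_{i,x}^g\le\frac cN\sum_{x\in G}\sigma_i^{\ell+1}z_{i,x}^g. \tag{16}$$

Expand $\sigma_i^{\ell+1}z_{i,x}^g$ into at most $k^{\ell+1}$ monomials $z_i^{a'}$. Each resulting pattern has $|a'|=g+\ell+1\le K$, with at most $\ell+1$ of its count on symbols other than $x$. Candidates with pattern $a'$ are therefore counted by $Z(x)$. Since $x\in G$, we get $V(a')\le\mu(x)<3\eta N$.

Multiplying (16) by $w_i$, summing over $i\in I$ and applying (15) to both sides gives

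$$V(a)\le\frac cN\cdot\eta N=c\eta\to0 .$$

This proves (b). □
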